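\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\title{Finite-fuel singular control with stopping and quadratic costs in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-fuel problem with discretionary stopping and quadratic costs of Karatzas, Ocone, Wang and Zervos (2000) for Brownian motion in $\R^d$, with fuel measured by Euclidean length. Earlier solutions concern $d=1$. For all parameters and fuel levels we show that the waiting region consists of at most two spherical shells, and we construct an optimal policy (in the weak sense) whose fuel expenditure is a function of a running maximum. In the parameter range extending that of Moriarty (2015) we identify the moving boundaries explicitly at every fuel level. When $d\ge2$, the waiting region in this range may be empty at all positive fuel levels, or may appear only above a positive fuel level and away from the stopping region.
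\end{abstract}

\section{Introduction}

Consider the family of problems, indexed by a fuel level $c\ge0$,
\begin{equation}\label{Q}
Q(x,c):=\inf_{\xi,\tau}\EE\Big[\int_0^\tau e^{-\al t}\la|Y_t|^2dt+\int_{[0,\tau]}e^{-\al t}d\check\xi_t+e^{-\al\tau}\de|Y_\tau|^21_{\{\tau<\infty\}}\Big],\qquad x\in\R^d.
\end{equation}
Here $Y=x+W+\xi$, $W$ is a Brownian motion in $\R^d$, the control $\xi$ has Euclidean total variation $\check\xi\le c$, $\tau$ is a stopping time and $\al,\de,\la>0$.

For $d=1$ the problem was posed by Karatzas, Ocone, Wang and Zervos \cite{KOWZ}, following the infinite-fuel study \cite{DZ94}. They solved it for $\la$ outside an interval $(\la^*,\al\de)$. Moriarty \cite{M} treated a subinterval $(\la^\dagger,\al\de)$ for small $c$, using the geometry of a stopping problem in which all fuel is spent at once. Moriarty and Rodosthenous \cite{MR} completed the one-dimensional solution and found that the waiting region can have two components. In higher dimensions, problems without stopping are studied in \cite{BrS} (finite fuel) and \cite{DZ98} (infinite fuel, radial symmetry). We know of no earlier solution of \eqref{Q} with $d\ge2$.

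The radial part of $W$ has drift $(d-1)/(2r)$, so for $d\ge2$ control does not commute with the dynamics. In particular the function $Q_r+Q_c$, on which the one-dimensional analysis rests, no longer satisfies a closed equation. We show that the source term in its equation, although it involves $Q$, is increasing across each waiting interval and along each line of action. These two facts determine the shape of the solution.

\subsection{The control problem}

Put $a=1/(2\de)$ and $\theta=\la/(\al\de)$. If $\theta\ge1$ it is optimal to act and stop at once (Remark \ref{triv}). For $\theta<1$, every $d\ge1$ and every $c>0$ we prove the following.
\begin{enumerate}
\item The waiting region consists of at most two bounded shells. On each, $Q$ is given by Bessel functions, with smooth fit in $x$ (Theorem \ref{shells}). The outer boundary of a shell either is repelling or solves an explicit equation (Proposition \ref{fit}). Two shells occur in every dimension (Section \ref{small}).
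\item On a suitable probability space there is an optimal policy for which, before stopping, $\check\xi$ is a deterministic function of the running maximum of $|Y|+\check\xi$ (Theorem \ref{verif}).
\item Suppose also that $a\le a^\dagger$, with $a^\dagger$ as in \eqref{adag}; for $d=1$ this means $\la\ge\la^\dagger$. Then there is no shell up to an explicit fuel level $c_b\in[0,\infty]$, and exactly one above it. Its boundaries are given first by a common tangent and then by a scalar differential equation, with a single change from repulsion to reflection (Theorem \ref{explicit}).
\end{enumerate}
The third result extends the theorem of \cite{M} to all dimensions and fuel levels. For $d=1$ we have $c_b=0$, whereas for each $d\ge2$ the cases $0<c_b<\infty$ and $c_b=\infty$ also occur. When $a>a^\dagger$ we do not count the changes between repulsion and reflection, so in that range our description is less explicit than the one available for $d=1$. The value function is nevertheless given by a recursion with an error bound (Proposition \ref{scheme}).

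Section \ref{back} fixes notation. Section \ref{family} approximates \eqref{Q} by stopping problems, and Sections \ref{nofuel} and \ref{fuel} treat the cases $c=0$ and $c>0$. The boundaries are analysed in Section \ref{fb} and the policy is verified in Section \ref{ver}.

\section{Background}\label{back}

We work on a filtered probability space satisfying the usual conditions, on which $W$ is a Brownian motion. Let $\mathcal A(c)$ be the set of adapted right-continuous $\R^d$-valued processes with $\xi_{0-}=0$ and $\check\xi_\infty\le c$. Write $\cJ(x,\xi,\tau)$ for the expectation in \eqref{Q}. We will see that $Q$ depends on $x$ only through $r=|x|$, and we also write $Q(r,c)$.

Set $k=(d-1)/2$ and
\[
Lu=\tfrac12u''+\frac kr u'-\al u,\qquad \cR u=Lu+\la r^2 .
\]
Primes on functions of $r$ denote $r$-derivatives. We write $C^{1,1}$ for functions with locally Lipschitz derivative; inequalities for their second derivatives hold almost everywhere. The solutions of $\cR u=0$ are $p+A\psi+B\phi$, where
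\[
p=\frac\la\al r^2+\frac{\la d}{\al^2},\qquad
\psi=\mathrm{const}\cdot r^{1-d/2}I_{d/2-1}(\sqrt{2\al}\,r),\qquad
\phi=r^{1-d/2}K_{d/2-1}(\sqrt{2\al}\,r)
\]
and $\psi(0)=1$. The function $\psi$ increases and $\phi$ decreases. By the Bessel recurrences, $\psi'/r$ and $-\phi'/r$ are positive multiples of $\psi$ and $\phi$ in dimension $d+2$. Hence
\begin{equation}\label{bessel}
\psi'/r\ \text{ and }\ \phi'/r\ \text{ are increasing.}
\end{equation}
If $Lf=0$ and $e\in C^{1,1}$ then
\begin{equation}\label{wr}
\big(r^{d-1}(e'f-ef')\big)'=2r^{d-1}f\,Le .
\end{equation}
For $F>0$ let $\chi_F$ solve $L\chi_F=0$ with $\chi_F(F)=0$, $\chi_F'(F)=1$. Then $\chi_F'>0$, and
\begin{equation}\label{green}
(r/F)^{d-1}(e\chi_F'-e'\chi_F)(r)=e(F)-2\int_F^r(y/F)^{d-1}\chi_F(y)\,Le(y)\,dy .
\end{equation}
Thus if $e(r)=e'(r)=0$ and $Le$ has one sign on an interval with endpoint $r$, then $e$ has the same sign there.

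We call a jump of the control a \emph{shot}. The cost of the best shot followed by immediate stopping is
\[
g(r,c):=\min_{0\le s\le c}\{s+\de(r-s)^2\}=
\begin{cases}\de r^2,&r\le a,\\ r-a/2,&a\le r\le a+c,\\ c+\de(r-c)^2,&r\ge a+c.\end{cases}
\]
We put $g_\infty=g(\cdot,\infty)$. On these three intervals $\cR g$ equals, respectively,
\begin{align*}
R_0(r)&=\de\big(d-\al(1-\theta)r^2\big),\\
R_1(r)&=k/r-\al(r-a/2)+\la r^2,\\
R_2(r,c)&=\de d-2\de kc/r-\al c-\al\de(r-c)^2+\la r^2 .
\end{align*}
For $\theta<1$, $R_0$ is decreasing, $R_1$ is strictly convex and $R_2(\cdot,c)$ is strictly concave. Also $R_0(a)=R_1(a)+\de$ and $R_2(a+c,c)=R_1(a+c)+\de$.

\section{An iterated family of optimal stopping problems}\label{family}

Let $\theta\le1$. For continuous $u$ with $0\le u\le\de r^2$ define
\[
\cO u(|x|):=\inf_\tau\EE\Big[\int_0^\tau e^{-\al t}\la|x+W_t|^2dt+e^{-\al\tau}u(|x+W_\tau|)1_{\{\tau<\infty\}}\Big].
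\]
We use the following standard facts \cite{PS}. The function $\cO u$ is continuous and does not depend on the filtration. Evaluated along $x+W$, discounted and added to the accumulated running cost, it gives a submartingale. The entry time to $\{\cO u=u\}$ is optimal, and $\cR\cO u=0$ off this set. Reflection coupling shows that $\cO u$ is nondecreasing if $u$ is. In the scale $\psi/\phi$, the operator $\cO$ is the convex minorant construction of \cite{DK} used in \cite{M}.

For $h>0$ put
\[
Q^h_0=Q_0:=\cO(\de r^2),\qquad Q^h_{n+1}=\cO\big(\min\{\de r^2,\ h+Q^h_n((r-h)^+)\}\big).
\]
Similar recursions are used for dividend ratcheting in \cite{AAM,GX}.

\begin{Proposition}\label{scheme}
We have $0\le Q^h_n(|x|)-Q(x,nh)\le\de h(2|x|+h)$. In particular $Q$ is radial, nondecreasing in $r$ and independent of the probability space.
\end{Proposition}

\begin{proof}
Concatenating optimal stopping times and radial shots of length at most $h$ gives a policy in $\mathcal A(nh)$ of cost at most $Q^h_n$.

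Conversely let $\xi\in\mathcal A(nh)$ and let $\tau$ be a stopping time. Fill the jumps of $\xi$ with segments and parametrise by arc length, so that $\xi_t=\pi(\check\xi_t)$. The adapted process $\xi^h_t=\pi(h\lfloor\check\xi_t/h\rfloor)$ satisfies $|\xi^h-\xi|\le h$. It consists of at most $n$ shots of length at most $h$, made when $\check\xi$ first reaches or exceeds $h,2h,\dots$. Charge $h$ for each shot; the discounted total is at most the fuel cost of $\xi$. The submartingale property between shots, and the recursion at each shot, show that $Q^h_n(|x|)$ is at most the cost of $(\xi^h,\tau)$ with these charges.

The quadratic part of $\cJ$ is the squared $L^2$ norm of $Y$ for a measure of total mass
\begin{equation}\label{mass}
\EE\big[\la(1-e^{-\al\tau})/\al+\de e^{-\al\tau}\big]\le\de .
\end{equation}
Minkowski's inequality gives $Q_n^h\le\cJ+2h\sqrt{\de\cJ}+\de h^2$. Now let $\cJ\downarrow Q\le\de|x|^2$.
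\end{proof}

\begin{Remark}\label{triv}
If $\theta=1$ then $\cR g\ge0$, because $g$ is convex and increasing in $r$ and $g\le\de r^2$. Induction gives $Q^h_n\ge g(\cdot,nh)$, so $Q=g$. By monotonicity in $\la$, $Q=g$ for all $\theta\ge1$. From now on $\theta<1$.
\end{Remark}

\begin{Lemma}\label{reg}
The function $Q$ is locally Lipschitz, with constant $O(1+r+c)$, and $Q-2\de(r^2+c^2)$ is concave. Moreover $Q(\cdot,c)\in C^{1,1}$ uniformly in $c$, the derivative $Q_r$ is jointly continuous, and
\[
0\le Q_r\le2\de r,\qquad \cR Q\ge0 .
\]
\end{Lemma}

\begin{proof}
We use the classical semiconcavity argument. We have $Q(x,c)=\inf\cJ(x,c\xi,\tau)$ over $\xi\in\mathcal A(1)$ and $\tau$. Each function in the infimum is a quadratic polynomial in $(x,c)$ with uniformly bounded coefficients. By \eqref{mass} its quadratic part is at most $\de(|x|+|c|)^2$. This gives the first sentence of the lemma, and also $D_x^2Q\le2\de\,\mathrm{Id}$.

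The submartingale property and Proposition \ref{scheme} give $\frac12\Delta Q-\al Q+\la|x|^2\ge0$ in distributions. So $D^2_xQ$ is bounded above and its trace is at least $-2\la|x|^2$. It is therefore locally bounded, uniformly in $c$, and the remaining claims follow.
\end{proof}

\subsection{The three regions}

Clearly $Q\le g$ and $Q$ is nonincreasing in $c$. Radial control moves $(r,c)$ down a \emph{diagonal} $r-c=\mathrm{const}$. For $0\le s\le r\wedge c$, the loss caused by a shot of length $s$ is
\[
D_s(r,c):=s+Q(r-s,c-s)-Q(r,c)\ge0 .
\]
The shot is \emph{free} if $D_s=0$. For $r,c>0$ put $v=\lim_{s\downarrow0}D_s/s$. Since $D_s-4\de s^2$ is concave in $s$, we have $v=\sup_s(D_s/s-4\de s)$. Hence $v$ is lower semicontinuous. It has linear growth, and
\begin{equation}\label{v}
D_s=\int_0^sv(r-t,c-t)\,dt\le v s+4\de s^2,\qquad v\ge(1-Q_r)^+\ge(1-2\de r)^+ .
\end{equation}
Define the \emph{terminal}, \emph{waiting} and \emph{pushing} regions by
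\[
\cT=\{Q=g\},\qquad \cW=\{c>0,\ Q<g,\ v>0\},\qquad \cP=\{c>0,\ Q<g,\ v=0\}.
\]
Then $\cT$ is closed and $\cW$ is open. A subscript $c$ on a region denotes its section at level $c$.

We have $g(r,c)\le s+g(r-s,c-s)$, with equality if $s\le(r-a)^+\wedge c$. Together with $Q\le g$ and $D_s\ge0$ this gives:
\begin{itemize}
\item[(T1)] a free shot from outside $\cT$ lands outside $\cT$;
\item[(T2)] from a point of $\cT$, a shot of length $s\le(r-a)^+\wedge c$ is free and lands in $\cT$.
\end{itemize}
At a point of $\cT$ with $r\le a$ we have $Q=\de r^2$ and $Q_r=2\de r$ at all lower fuel levels. With (T2) and \eqref{v} this shows that
\begin{equation}\label{voff}
v=(1-2\de r)^+\quad\text{outside }\cW .
\end{equation}

\begin{Lemma}\label{ode}
$\cR Q=0$ on $\cW$.
\end{Lemma}

\begin{proof}
We follow the argument of Barles and Souganidis \cite{BS}. By Alexandrov's theorem $Q$ has a second-order expansion at almost every $P\in\cW$. Let $f$ be that expansion minus $\ep|\cdot-P|^2$, so that $Q-f$ has a strict local minimum at $P$. By Proposition \ref{scheme}, the minimisers $(r_h,n_hh)$ of $Q^h_n(r)-f(r,nh)$ in a small ball about $P$ converge to $P$ as $h\to0$.

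Suppose that $Q^h_{n_h}(r_h)$ equals its obstacle along a sequence $h\to0$. Since $Q<\de r^2$ at $P$, eventually $Q^h_{n_h}(r_h)=h+Q^h_{n_h-1}(r_h-h)$. Minimality gives $h\le f(r_h,n_hh)-f(r_h-h,n_hh-h)$. Thus $v(P)\le0$, which is false.

So for small $h$ we have $\cR Q^h_{n_h}=0$ near $r_h$, and minimality gives $\cR f(P)\le0$ in the limit. Letting $\ep\to0$ and using Lemma \ref{reg}, $\cR Q=0$ almost everywhere in $\cW$. By continuity of $Q$ the equation holds at every level $c$.
\end{proof}

\section{The problem without fuel}\label{nofuel}

\begin{Lemma}\label{zero}
There is a unique $f_0>0$ such that
\begin{equation}\label{f0}
f_0^2-2f_0\frac{\phi(f_0)}{\phi'(f_0)}=\frac{\theta d}{\al(1-\theta)} .
\end{equation}
On $[0,f_0]$ we have $R_0>0$ and $Q_0=\de r^2$. On $(f_0,\infty)$ we have $Q_0=p+B_0\phi<\de r^2$, where $B_0=(\de f_0^2-p(f_0))/\phi(f_0)$.
\end{Lemma}

\begin{proof}
Let $e=\de r^2-p$ and $\omega=r^{d-1}(e'\phi-e\phi')$. Then $\omega(0+)<0$, $\omega(\infty)=0$ and $\omega'=2r^{d-1}\phi R_0$. So $\omega$ first increases and then decreases to $0$. It has a unique zero $f_0$, which is characterised by \eqref{f0} and satisfies $R_0(f_0)>0$. This zero is the unique minimiser of $e/\phi$. The proposed function is therefore $C^{1,1}$, lies below $\de r^2$ and satisfies $\cR\ge0$, with equality on $(f_0,\infty)$. It\^o's formula identifies it with $Q_0$.
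\end{proof}

Note that $f_0$ depends only on $d,\al,\theta$. The same is true of
\begin{equation}\label{adag}
a^\dagger:=\theta f_0-\frac{k}{\al f_0}<f_0 .
\end{equation}
For $d=1$ the condition $a\le a^\dagger$ reads $f_0\ge\al/(2\la)$, that is, $\la\ge\la^\dagger$.

\section{Positive fuel levels}\label{fuel}

\subsection{The terminal region}

\begin{Lemma}\label{comp}
\begin{enumerate}
\item (Touching.) Let $u\in C^{1,1}$ satisfy $u\ge Q(\cdot,c)$, with equality at $r>0$. Then $\cR u$ is not negative throughout any one-sided neighbourhood of $r$.
\item (Comparison.) Let $K=\{c_1\le c\le c_2,\ l_1(c)\le r\le l_2(c)\}$, where $l_1\ge0$ is affine and $l_2$ is affine or infinite. Let $u\le g$ be continuous on $K$, with $u(\cdot,c)\in C^{1,1}$, $\cR u\ge0$, and $u-c$ nonincreasing in $c$ along diagonals. Suppose $u\le Q$ on the sides of $K$ and, if $c_1>0$, on its base. Then $u\le Q$ on $K$.
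\end{enumerate}
\end{Lemma}

\begin{proof}
1. Otherwise $e=u-Q$ has a double zero at $r$ and $Le<0$ on one side, so $e<0$ there by \eqref{green}.

2. Otherwise, for small $\ep>0$, $e=u-Q-\ep\psi$ attains a positive maximum at a point $(r,c)$ where no boundary condition is imposed. There $Q<g$. If $c>0$, moving down the diagonal gives $v\ge\ep\psi'(r)>0$, so the point is in $\cW$. If $c=0$ then $r>f_0$. In both cases $\cR Q(\cdot,c)=0$ near $r$. Hence $(r^{d-1}e')'\ge2\al r^{d-1}e>0$ near $r$, which is impossible at a maximum.
\end{proof}

\begin{Proposition}\label{term}
For $c>0$ we have $\cT_c\cap[0,a+c]=[0,F_1]$ for some $F_1=F_1(c)>0$, and $\cR g_\infty\ge0$ on $(0,F_1)$. The set $\cT_c\cap[a+c,\infty)$ is either empty or an interval $[H,F_2]$ with $F_2\le f_0+c$.
\end{Proposition}

\begin{proof}
Let $r_1\in\cT_c$ with $0<r_1\le a+c$. If $r_1>a$, then by (T2) the diagonal below $(r_1,c)$ stays in $\cT$ until $r=a$. Touching from the left with $u=g$ gives $R_1\ge0$ on $(a,r_1]$, and in all cases $R_0(a\wedge r_1)\ge0$. So $\cR g_\infty\ge0$ on $(0,r_1)$. Also $g_\infty'\le1$, and $Q(r_1,c')\ge Q(r_1,c)=g_\infty(r_1)$ for $c'\le c$. Comparison with $g_\infty$ on $[0,r_1]\times[0,c]$ gives $[0,r_1]\subset\cT_c$.

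If $F_1=0$ then $(0,a)\subset\cW_c$ by \eqref{v}. Since $Q=Q_r=0$ at $r=0$, this forces $Q=p-p(0)\psi$ on $(0,a)$. That function is negative because $\psi>1+\al r^2/d$, a contradiction.

Finally let $z_1+c,\ z_2+c\in\cT_c$ with $a\le z_1\le z_2$. Both diagonals lie in $\cT$ down to level $0$, so $z_2\le f_0$. Touching from the right gives $R_2\ge0$ on them, and concavity gives $R_2\ge0$ between them. Comparison with $g$ shows that the strip between them lies in $\cT$.
\end{proof}

\subsection{The waiting region}

Direct calculation gives
\begin{equation}\label{shift}
LD_s(r,c)=\cR Q(r-s,c-s)-\cR Q(r,c)+sS_s(r,c),
\end{equation}
where $S_s=\la(2r-s)-\al-kQ_r(r-s,c-s)/(r(r-s))$. The same identity holds with any other function in place of $Q$. As $s\to0$, $S_s$ converges locally uniformly to the continuous function
\[
S(r,c):=2\la r-\al-\frac{k}{r^2}Q_r(r,c).
\]
The next three lemmas concern this source term.

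\begin{Lemma}\label{mono}
If $\cR Q(\cdot,c)=0$ on an open interval, then $Q=p+A\psi+B\phi$ there with $A,B\le0$, and $S_r\ge2\la$ there.
\end{Lemma}

\begin{proof}
Let $e=Q-p$, so that $Le\ge0$ on $(0,\infty)$. By \eqref{wr}, $r^{d-1}(e'\phi-e\phi')$ and $r^{d-1}(e'\psi-e\psi')$ are nondecreasing. The first vanishes at $\infty$ and the second at $0$. On the given interval they are positive multiples of $A$ and $-B$ respectively, so $A,B\le0$. By \eqref{bessel} the nonnegative function $Q_r/r$ is nonincreasing there. Hence so is $Q_r/r^2$.
\end{proof}

The following estimate is of Lewy--Stampacchia type.

\begin{Lemma}\label{persist}
Let $\Sigma$ be a closed diagonal segment from level $c_1\ge0$ to level $c_2>c_1$, disjoint from $\cT$. Suppose that $\cR Q(\cdot,c_1)=0$ near its lower end, and that $S<\sigma$ on $\Sigma$ for a constant $\sigma\ge0$. Then $\cR Q\le\sigma(c-c_1)$ on a strip about $\Sigma$, for $c_1\le c\le c_2$. If $\sigma=0$, the upper end of $\Sigma$ lies in $\cW$.
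\end{Lemma}

\begin{proof}
Let $K$ be any strip between two diagonals close to $\Sigma$. On $K$ let $u(\cdot,c)$ solve $\cR u=\sigma(c-c_1)$ and agree with $Q$ on the sides. Then $u=Q$ on the base. Since $L(u-Q)$ is bounded, $u-Q$ and $u_r-Q_r$ are of the order of the width of $K$.

So if $K$ is close enough to $\Sigma$ then $u\le g$, and for small $s$ the right side of \eqref{shift}, formed with $u$, is $s(S_s-\sigma)<0$. The loss $D_s$ formed with $u$ is nonnegative on the sides, and hence throughout by the maximum principle. Comparison now gives $u\le Q$. Thus the integral of $\sigma(c-c_1)-\cR Q$ against the Green function of any short interval is nonnegative. Shrinking the interval to a Lebesgue point proves the estimate.

If $\sigma=0$ then $\cR Q=0$ on the strip, and \eqref{shift} gives $L(D_s/s)\le-\eta<0$ at level $c_2$ for small $s$. As $D_s\ge0$, the maximum principle bounds $D_s/s$ away from zero at the upper end of $\Sigma$.
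\end{proof}

\begin{Lemma}\label{push}
$S\ge0$ on $\cP$.
\end{Lemma}

\begin{proof}
Suppose $(r,c)\in\cP$ and $S(r,c)<0$. Let $s^*\ge0$ be the length of the longest free shot from $(r,c)$. By (T1) its segment misses $\cT$, so $s^*<r$. For $s\le s^*$ the function $D_s(\cdot,c)$ has a minimum at $r$. Hence $Q_r$ is a nonnegative constant on the segment, and $S$ decreases as we move down it. Thus $S<0$ on a neighbourhood of the segment.

If $s^*=c$ then $r-c>f_0$, and $\cR Q_0=0$ near $r-c$. If $s^*<c$ then, by \eqref{v}, the diagonal contains points of $\cW$ arbitrarily close below the segment. In both cases Lemma \ref{persist} with $\sigma=0$ gives $(r,c)\in\cW$, a contradiction.
\end{proof}

We call the components of $\cW_c$ \emph{shells}. Let $V(\cdot;F,c)$ be the solution of $\cR V=0$ having the same value and slope as $g(\cdot,c)$ at $F$.

\begin{Theorem}\label{shells}
Let $d\ge1$, $\theta<1$ and $c>0$.
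\begin{enumerate}
\item Every shell is a bounded interval $(F,G)$ with $F\in\cT_c$. There are at most two shells.
\item On a shell $Q=V(\cdot;F,c)$, and $v$ is the solution, continuous on $[F,G]$, of
\begin{equation}\label{dir}
Lv=S,\qquad v(F)=(1-2\de F)^+,\qquad v(G)=0 .
\end{equation}
\item The Lebesgue measure of $\cW_{c'}\triangle\cW_c$ tends to $0$ as $c'\to c$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $(F,G)$ be a shell, so that $F\ge F_1>0$. Since $\cW$ is open, dividing \eqref{shift} by $s$ and letting $s\to0$ gives $Lv=S$ on $(F,G)$. Also $LD_s\ge sS_s$ on the whole shell. So on any bounded closed subinterval of its closure, $v$ lies below the solution of $Lu=S$ with the same end values. Together with lower semicontinuity, this makes $v$ continuous up to the finite ends of the shell.

Suppose $G=\infty$. As $S\to\infty$, \eqref{green} with $e=v$ shows that the positive function $v/\chi_F$ is eventually increasing. This contradicts the linear growth of $v$, so $G<\infty$. Now either $G\in\cP_c$, or $G\in\cT_c$ and $G\ge a+c$. In both cases $v(G)=0$.

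If $F\in\cP_c$ then $v(F)=0$, and $S>0$ on $(F,G)$ by Lemmas \ref{mono} and \ref{push}. The maximum principle gives $v\le0$ on the shell, which is false. So $F\in\cT_c$. By Proposition \ref{term} the complement of $\cT_c$ has at most two components, and each contains at most one shell. Since $Q$ touches $g$ at $F$, parts 1 and 2 follow.

For part 3 we first claim that an open interval on which $\cR Q(\cdot,c)=0$ lies in $\cW_c$, apart from finitely many points. Otherwise it contains an open subinterval of $\cT_c$ or of $\cP_c$. The first is impossible because $\cR g(\cdot,c)$ has finitely many zeros. On the second, $L(D_s/s)\ge S_s$ and $D_s/s\to0$ boundedly, so $S\le0$. This contradicts Lemmas \ref{mono} and \ref{push}.

Now let $c_j\to c$, and pass to a subsequence along which the ends of the shells converge in $[0,\infty]$. On the limiting open intervals $\cR Q(\cdot,c)=0$, so the claim applies to them. Their closures cover $\cW_c$ because $\cW$ is open. The left ends are bounded by Proposition \ref{term}, and part 3 follows.
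\end{proof}

\section{Free boundary analysis}\label{fb}

\subsection{Equations for the boundaries}

With $V=V(\cdot;F,c)$ define
\begin{equation}\label{q}
q(r;F,c):=(1-2\de F)^+-2\int_F^r(y/F)^{d-1}\chi_F(y)\Big(2\la y-\al-\frac k{y^2}V'(y)\Big)dy .
\end{equation}
This plays the role of the function $q$ in \cite{KOWZ,M}. For a shell $(F,G)$ we abbreviate it to $q(r)$. We call $G$ \emph{repelling} if there is a free shot of positive length from $(G,c)$. In that case $V$ is tangent at $G$ to $s+Q(\cdot-s,c-s)$, where $s$ is the length of the shot.

\begin{Proposition}\label{fit}
Let $(F,G)$ be a shell, on which $Q=p+A\psi+B\phi$. The left derivatives $\dot A,\dot B$ with respect to $c$ satisfy
\begin{equation}\label{AB}
\dot A\psi(r)+\dot B\phi(r)=\min(1,2\de r)-V'(r)\qquad\text{for }r=F,\ G .
\end{equation}
Also $q>0$ on $(F,G)$ and $q(G)\ge0$. If $G$ is not repelling then $q(G)=0$.
\end{Proposition}

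\begin{proof}
The left derivatives exist by Lemma \ref{reg}. On the shell $v=1-V'-\dot A\psi-\dot B\phi$, so \eqref{voff} gives \eqref{AB}. By \eqref{green} and \eqref{dir},
\[
q(G)=-(G/F)^{d-1}\chi_F(G)\,v'(G-)\ge0 .
\]
Since $S$ is strictly increasing, $q'$ has at most one zero in the shell and can only change sign from positive to negative. As $q(F)\ge0$, we have $q>0$ on $(F,G)$.

Suppose $G$ is not repelling. Then $G\notin\cT_c$ by (T2), and there are $s_j\downarrow0$ with $(G-s_j,c-s_j)\in\cW$. The shells through these points extend leftwards to $\cT$. Hence $LD_{s_j}=s_jS_{s_j}$ on a fixed interval $[G-\eta,G]$, and so $D_{s_j}'(G)/s_j\to v'(G-)$.

Fix $\sigma>|S(G,c)|$. Given a small $\ep>0$, apply Lemma \ref{persist} from one of these points with $s_j<\ep$. It gives $0\le\cR Q\le\sigma\ep$ on a strip. By \eqref{shift}, $D_s''\le4\sigma\ep$ on a fixed neighbourhood of $G$ for all small $s$. Since $D_s(G)\le4\de s^2$ by \eqref{v},
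\[
0\le D_s(G+s/\sqrt\ep)\le4\de s^2+sD_s'(G)/\sqrt\ep+2\sigma s^2 .
\]
Thus $v'(G-)\ge-(4\de+2\sigma)\sqrt\ep$. Letting $\ep\to0$ gives $q(G)=0$.
\end{proof}

\subsection{Repulsion and reflection when $a\le a^\dagger$}

Define, with $\inf\emptyset=\infty$,
\[
r_b:=\inf\{r\ge a:R_1(r)<0\},\qquad c_b:=r_b-a .
\]
We have $R_1(at)=\de\big[(d-1)/t-\al a^2(2t-1-\theta t^2)\big]$ and $R_1'(a)<0$. Hence $c_b=\infty$ exactly when $a\le a_0$, and $c_b=0$ exactly when $a\ge a_1$, where
\[
a_0=\sqrt{\frac{d-1}{\al\mu(\theta)}},\qquad a_1=\sqrt{\frac{d-1}{\al(1-\theta)}},\qquad
\mu(\theta)=\max_{t\ge1}t(2t-1-\theta t^2)>1-\theta .
\]
In this subsection $a\le a^\dagger$. Following the one-shot idea of \cite{M,MR}, introduce the obstacle
\[
\bar g(r,c)=\begin{cases}g(r,c),&r\le f_0+c,\\ c+Q_0(r-c),&r\ge f_0+c.\end{cases}
\]
Then $Q\le\bar g\le g$. For $F\le a+c$ the functions $V$ and $q$ do not depend on $c$, and we omit it. Put $R=\cR g_\infty$. This is positive and decreasing on $(0,r_b)$, with a downward jump at $a$ if $a<r_b$. Differentiating the initial conditions of $V$, and applying \eqref{green} to $e=1-V'$, gives
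\begin{equation}\label{gam}
\partial_FV=2R(F)\chi_F,\qquad q=(r/F)^{d-1}\chi_F^2\,\partial_r\gamma,\qquad\text{where }\ \gamma(r;F):=\frac{V'(r;F)-1}{\chi_F(r)} .
\end{equation}

\begin{Theorem}\label{explicit}
Let $d\ge1$, $\theta<1$ and $a\le a^\dagger$. Then $Q$ is continuously differentiable on $\{c>0\}$. For $0<c\le c_b$ there is no shell and $Q=\bar g$. If $c_b<\infty$ the following hold.
\begin{enumerate}
\item For $c>c_b$ there is exactly one shell $(F(c),G(c))$. Both boundaries are continuous and tend to $r_b$ as $c\downarrow c_b$. The function $F<r_b$ is nonincreasing and locally Lipschitz, with
\begin{equation}\label{Fode}
F'=-\frac{\gamma(G;F)}{2R(F)}\quad\text{a.e.}
\end{equation}
\item The level $\bar c:=\inf\{c>c_b:q(G(c);F(c))=0\}$ lies in $(c_b,\infty)$. For $c_b<c\le\bar c$ we have $Q(\cdot,c)=\cO\bar g(\cdot,c)$, and the shell is the continuation set of this stopping problem. In particular
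\[
V(G;F)=\bar g(G,c),\qquad V'(G;F)=\bar g_r(G,c).
\]
On this range $G(c)-c$ is nondecreasing, and spending all fuel at $G$ is free.
\item For $c\ge\bar c$, $G(c)$ is the first zero of $q(\cdot;F(c))$ in $(F(c),\infty)$, so that \eqref{Fode} is autonomous. On this range $G$ is locally Lipschitz and $G'<1$ a.e.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: the number of shells.} We have $S(f_0,0)=2\al\de(a^\dagger-a)\ge0$, so $S(z,0)\ge0$ for $z\ge f_0$ by Lemma \ref{mono}. The calculation giving \eqref{shift} yields, for such $z$,
\[
\cR\bar g(z+c,c)-\cR Q_0(z)=c\Big(\la(2z+c)-\al-\frac{kQ_0'(z)}{z(z+c)}\Big)\ge c\big(S(z,0)+\la c\big),
\]
with one-sided values at $z=f_0$. Hence
\begin{equation}\label{pos}
R_2(f_0+c,c)>0,\qquad \cR\bar g\ge\la c^2\ \text{ on }(f_0+c,\infty).
\end{equation}
If $c\le c_b$ then $R_1\ge0$ on $(a,a+c)$ and $R_2(a+c,c)>0$. Concavity and \eqref{pos} give $\cR\bar g\ge0$. So $Q=\bar g$ by comparison, and there is no shell.

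Let $c>c_b$. Proposition \ref{term} and touching give $F_1<r_b<a+c$. Just to the right of $F_1$ we have $Q<g_\infty$, so $Q_r<1$ at some such point. By \eqref{v} a shell starts at $F_1$. If $[H,F_2]$ is empty there is no other shell. If it is nonempty, then $R_2\ge0$ on the diagonal below $(H,c)$, and $\cR\bar g\ge0$ to its right by concavity and \eqref{pos}. Comparison gives $Q=\bar g$ there, and again there is no other shell.

Continuity of $F=F_1$ and $G$ follows from Theorem \ref{shells}. As $Q$ is nonincreasing in $c$, so is $F$. For fixed $r$ in the shell, $Q(r,c)=V(r;F(c))$ is Lipschitz in $c$, so $F$ is locally Lipschitz by \eqref{gam}. By \eqref{AB} the left $c$-derivative of $Q$ is $-\gamma(G;F)\chi_F$. This gives \eqref{Fode} and $\gamma(G;F)\ge0$.

\emph{Step 2: repulsion.} As $c\downarrow c_b$ we have $G-F\to0$. Otherwise $\cR Q(\cdot,c_b)$ would vanish on a subinterval of $(0,f_0+c_b)$, where $Q(\cdot,c_b)=g(\cdot,c_b)$. Next, $S(\cdot,c_b)<0$ on $(0,r_b]$. Indeed $S\le\al(\theta-1)$ for $r\le a$ at every level, and $S(\cdot,c_b)=R_1'<0$ on $[a,r_b]$ by convexity.

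So for $c$ near $c_b$ we have $S<0$ on $[F,G]$. Then $q(G)>0$, whence $\bar c>c_b$. Also $G\in\cT_c$ by Lemma \ref{push}, so $G\ge a+c$. It follows that $F,G\to r_b$.

If $q(G)>0$ at level $c$, then $G(c)$ is repelling by Proposition \ref{fit}. So $G(c-s)\le G(c)-s$ for small $s>0$. By continuity,
\begin{equation}\label{expand}
G(c)-c\ \text{ is nondecreasing on every interval of levels on which }q(G)>0 .
\end{equation}
For $c_b<c\le\bar c$ and $r\ge G(c)$, the diagonal below $(r,c)$ therefore misses $\cW$ and stays in $\{r\ge a\}$. By \eqref{voff}, $Q(r,c)=c+Q_0(r-c)=\bar g(r,c)$. Thus $Q=\bar g$ off the shell, while on it $Q<\bar g$ because $Q<g$ and $v>0$. Since $\cR Q\ge0$ with equality on the shell, It\^o's formula gives $Q=\cO\bar g$.

Appendix \ref{app} shows that
\begin{equation}\label{low}
\al F(c)^2>k\qquad\text{for all }c>c_b .
\end{equation}
Hence $S\ge2\la r-\mathrm{const}$ on all shells. For $d\ge2$, $F$ stays in a compact subset of $(0,\infty)$, and for $d=1$, $\chi_F(r)$ depends only on $r-F$. So $q(G)\ge0$ and \eqref{q} bound $G$ uniformly in $c$. As $G\ge a+c$ for $c_b<c<\bar c$, we have $\bar c<\infty$.

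\emph{Step 3: the speed of a reflecting boundary.} Consider a level at which $q(G)=0$, with shell $(F^*,G^*)$. Since $q>0$ inside the shell and $S$ increases, $S(G^*)>0$, and so $q'(G^*)<0$. Near $(G^*,F^*)$ the zeros of $q$ therefore form a graph $r=\Gamma(F)$. The function $\Gamma$ is smooth, except for a possible corner at $F=a$. Put
\[
\gamma^*(F)=\gamma(\Gamma(F);F),\qquad N(F)=-\frac{\Gamma'(F)\gamma^*(F)}{2R(F)} .
\]
We claim that
\begin{equation}\label{claim}
N(F^*+)\le1\quad\Longrightarrow\quad N<1\ \text{ on some interval }(F^*-\eta,F^*).
\end{equation}
In this step write $\chi=\chi_F$, and form $S$ with $V(\cdot;F)$ in place of $Q$. The function $\nu=-\partial_F\chi$ solves $L\nu=0$ with $\nu(F)=1$ and $\nu'(F)=-2k/F$. The function $b=(r/F)^{-2k}$ has the same initial data. By \eqref{low}, $Lb=(k/r^2-\al)b\le0$ for $r\ge F$. Hence $\nu\ge b>0$ there.

The function $\tilde v=1-V'+\gamma^*\chi$ solves $L\tilde v=S$ and has a double zero at $\Gamma$. So $e=-\partial_F\tilde v=2R\chi'+\gamma^*\nu-(\gamma^*)'\chi$, where $R=R(F)$, satisfies
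\[
Le=2Rk\chi'/r^2,\qquad e(F)=2R+\gamma^*,\qquad e(\Gamma)=0,\qquad e'(\Gamma)=2S(\Gamma)\Gamma' .
\]
Substitution in \eqref{green} gives
\begin{equation}\label{N}
N=\frac{\gamma^*\,(F/\Gamma)^{d-1}}{2S(\Gamma)\chi(\Gamma)}\Big(1+\frac{\gamma^*}{2R}-I\Big),\qquad
I=2k\int_F^\Gamma r^{d-3}\,\chi\;F^{1-d}\chi'\,dr .
\end{equation}
Suppose $N>0$ and $\gamma^*>0$, so that $\Gamma'<0$. As $F$ decreases, $\Gamma$ increases and:
\begin{itemize}
\item $R$ increases, and $\gamma^*$ decreases because $e(\Gamma)=0$ gives $(\gamma^*)'>0$;
\item $\chi(\Gamma)$ increases, because $\nu>0$ and $\chi'>0$;
\item $S(\Gamma)$ increases, because $\partial_FS=-2kR\chi'/r^2\le0$, while $S_r>0$ near $(G^*,F^*)$ by Lemma \ref{mono};
\item $I$ does not decrease, because its interval, $\chi$ and $F^{1-d}\chi'$ all increase. For the last of these, $\partial_F(F^{1-d}\chi)$ solves $Lu=0$ with negative value and zero slope at $F$, so it has negative slope beyond $F$.
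\end{itemize}
Thus $N$ strictly decreases as $F$ decreases. Since $\gamma^*(F^*)\ge0$, \eqref{N} also gives $N(F^*-)\le N(F^*+)$. Claim \eqref{claim} follows by continuity if $N(F^*-)<1$, and by this monotonicity if $N(F^*-)=1$.

\emph{Step 4: reflection persists.} Call a level \emph{good} if $q(G)=0$ and $N(F+)\le1$ there. Increasing limits of good levels are good.

Near any level with $q(G)=0$, the inequality $q(G)\ge0$ gives $G\le\Gamma(F)$, and then $0\le\gamma(G;F)\le\gamma^*(F)$ by \eqref{gam}. Just above a good level, \eqref{Fode} and \eqref{claim} therefore give $\frac d{dc}\Gamma(F(c))<1$ a.e. By \eqref{expand}, the continuous function $\Gamma(F)-G$ is nonincreasing wherever it is positive, so it remains zero. Hence all slightly higher levels are good, with $G'<1$ a.e. Part 3 will follow once we show that $\bar c$ is good.

Suppose that $N(F(\bar c)+)>1$, and write $\bar G=G(\bar c)$. Then $\gamma^*>0$ near $F(\bar c)$, and $\frac d{dc}\Gamma(F(c))\to N(F(\bar c)+)$ as $c\uparrow\bar c$. So for some $\ep>0$ and all small $s>0$,
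\[
G(\bar c-s)\le\Gamma(F(\bar c-s))\le\bar G-(1+\ep)s .
\]
In particular $\bar G>a+\bar c$. We also have $\cR\bar g(\bar G-,\bar c)>0$. For $\bar G\ge f_0+\bar c$ this is \eqref{pos}. For $\bar G<f_0+\bar c$, if $R_2(\bar G,\bar c)\le0$ then concavity and \eqref{pos} would make $R_2$ negative to the left of $\bar G$, contrary to touching.

Therefore $\cR Q(r-s,\bar c-s)=\cR\bar g(r-s,\bar c-s)\ge\eta>0$ for $\bar G-\ep s<r<\bar G$ and small $s$. Apply \eqref{green} to $D_s(\cdot,\bar c)$, which has a double zero at $\bar G$, and use \eqref{shift}. With $F=F(\bar c)$ this gives
\[
q(\bar G)=\lim_{s\downarrow0}\frac2s\int_F^{\bar G}(r/F)^{d-1}\chi_F(r)\,\cR Q(r-s,\bar c-s)\,dr>0,
\]
a contradiction.

Finally \eqref{voff}, \eqref{dir} and part 1 show that $v$ is continuous on $\{c>0\}$. As $Q_r$ is continuous too, $Q$ is continuously differentiable there.
\end{proof}

\subsection{Small fuel levels}\label{small}

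We return to arbitrary $a>0$. For $c>0$ the set $\{Q=\de r^2\}$, on which one stops without acting, is the ball of radius $F_1(c)\wedge a$.

\begin{Proposition}
As $c\downarrow0$ this radius tends to $a\wedge f_0$, so it is discontinuous at $c=0$ exactly when $a<f_0$. In that case, for all sufficiently small $c>0$, the number of shells is $1_{\{a\ge a_1\}}+1_{\{a>a^\dagger\}}$.
\end{Proposition}

\begin{proof}
The radius increases to a limit $l\le a\wedge f_0$. By \eqref{v}, $(l,a)\subset\cW_c$ for all $c>0$. So $\cR Q_0=0$ on $(l,a)$, which forces $l=a\wedge f_0$.

Let $a<z<f_0$. Suppose $\cT_c\subset[0,a+c]$ for all $c>0$. Then $D_c(z+c,c)>0$, so the diagonal through $(z,0)$ meets $\cW$ at levels $c_j\to0$. The corresponding shells contain $(a+c_j,z+c_j)$. Hence $\cR Q_0=0$ on $(a,z)$, which is false. By (T2), some diagonal $r-c=z_0\in(a,f_0]$ therefore lies in $\cT$ for small $c$.

If $a\ge a_1$ then $F_1\le a$, and there is one shell to the left of this diagonal, as in Step 1 above. If $a<a_1$ then $\cR g\ge0$ to its left for small $c$, and comparison shows that there is none. To its right there is no shell if $a\le a^\dagger$, by Step 1. If $a>a^\dagger$ then $S(z',0)<0$ for some $z'>f_0$, and Lemma \ref{persist} gives $z'+c\in\cW_c$ for small $c$.
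\end{proof}

Fix $\al$ and $d$. Since $\phi/\phi'$ is bounded, \eqref{f0} gives $a^\dagger\sim f_0\sim\sqrt{d/(\al(1-\theta))}$ as $\theta\uparrow1$. So for $d\ge2$ and $\theta$ near $1$ we have $0<a_0<a_1<a^\dagger<f_0$, and varying $a$ produces all of the following.
\begin{center}
\begin{tabular}{ll}
$a\le a_0$: & no shell at any $c>0$;\\
$a_0<a<a_1$: & one shell, appearing at level $c_b>0$ and radius $r_b>a$;\\
$a_1\le a\le a^\dagger$: & one shell, issuing from $(a,0)$ as in \cite{M};\\
$a^\dagger<a<f_0$: & two shells for small $c$.
\end{tabular}
\end{center}
For $d=1$ we have $a_0=a_1=0$, and the first two regimes disappear.

\section{Verification}\label{ver}

Let $a>0$ be arbitrary, and fix $x\in\R^d$ and $c>0$. If $|x|\in\cT_c$, it is optimal to make a radial shot of length $(|x|-a)^+\wedge c$ and stop. Otherwise let $J$ be the component of the complement of $\cT_c$ containing $|x|$. For $m\in J$ let
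\[
\zeta(m):=\max\{s\le m\wedge c:\ D_s(m,c)=0\}
\]
be the length of the longest free shot. If $J$ is bounded, its right end is $H$ and $D_c(H,c)=0$ by (T2). We then put $\zeta=c$ on $[H,\infty)$.

\begin{Lemma}\label{zeta}
The function $\zeta$ is nondecreasing and right-continuous. If $m\in J$, $s=\zeta(m)$ and $[r,m-s]$ misses $\cT_{c-s}$, then $\cR Q(\cdot,c-s)=0$ on $(r,m-s)$.
\end{Lemma}

\begin{proof}
Let $m<m'$ lie in $J$. Let $s_1$ be the first $t\le\zeta(m)$ for which $[m-t,m'-t]$ meets $\cT_{c-t}$, or $s_1=\zeta(m)$ if there is none. For $t<s_1$ the left end of this interval lies in $\cP_{c-t}$. Since shells start at points of $\cT$, so does the whole interval. By \eqref{v}, $D_{s_1}(\cdot,c)=0$ on $[m,m']$. By (T1) the interval still misses $\cT$ at $t=s_1$. Hence $\zeta(m)=s_1\le\zeta(m')$. Since $\zeta$ is upper semicontinuous, it is right-continuous.

If $s=c$, the last claim follows from Lemma \ref{zero}. Otherwise there are $s_j\downarrow s$ with $(m-s_j,c-s_j)\in\cW$. As $\cT$ is closed, the shells through these points eventually contain $[r,m-s_j]$. Now let $j\to\infty$.
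\end{proof}

The policy below has the running maximum form familiar from ratcheting problems \cite{AAM,GX}.

\begin{Theorem}\label{verif}
Let $d\ge1$, $\theta<1$, $c>0$ and $|x|\notin\cT_c$. On a suitable filtered probability space the following policy exists and is optimal for \eqref{Q}. Push radially inwards so that
\[
\check\xi_t=\zeta\Big(\max_{u\le t}\big(|Y_u|+\check\xi_u\big)\Big)
\]
until the state $(|Y|,c-\check\xi)$ first enters $\cT$, say at $(r',c')$. Then make a radial shot of length $(r'-a)^+\wedge c'$ and stop.
\end{Theorem}

\begin{proof}
\emph{Construction.} Let $r_*=F_1(c)\wedge a>0$, so that $[0,r_*]\times[0,c]\subset\cT$. The equation
\[
dX_t=d\beta_t+\frac k{Z_t}dt,\qquad M_t=\max_{u\le t}X_u,\qquad \zeta_t=\zeta(M_t),\qquad Z_t=(X_t-\zeta_t)\vee r_*,
\]
with $X_0=|x|$ and $\beta$ a real Brownian motion, has bounded drift. It has a weak solution by Girsanov's theorem. Put $\zeta_{0-}=0$, and let $\tau$ be the entry time of $(X-\zeta,c-\zeta)$ to $\cT$. The process $\zeta_t$ jumps only when $X_t=M_t$, so by (T1) entry by a jump is possible only when $X=H$. As $H-c\ge a$, we have $Z=X-\zeta$ on $[0,\tau]$.

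Take an independent Brownian motion $W'$ in $\R^d$. On the unit sphere solve
\[
d\Theta=Z^{-1}(\mathrm{Id}-\Theta\Theta^\top)dW'-kZ^{-2}\Theta\,dt,\qquad\Theta_0=x/|x|.
\]
By L\'evy's theorem $dW=\Theta\,d\beta+(\mathrm{Id}-\Theta\Theta^\top)dW'$ defines a Brownian motion. On $[0,\tau]$ the process $Y=Z\Theta$ satisfies $dY=dW-\Theta\,d\zeta$. This is the stated policy, before its final shot.

\emph{Optimality.} Put $w(y,s)=s+Q(|y-s|,c-s)$, which is $C^{1,1}$ in $y$, uniformly in $s\in[0,c]$. Let $M^\ep_t$ be the least point of the grid $|x|+\ep\mathbb N$ strictly above $M_t$. Then $\zeta^\ep_t:=\zeta(M^\ep_t)\to\zeta_t$ as $\ep\to0$. Let $\tau_n=\tau\wedge n\wedge\inf\{t:X_t\ge n\}$, and apply It\^o's formula to $e^{-\al t}w(X_t,\zeta^\ep_t)$ on $[0,\tau_n]$, starting from $w(|x|,0)=Q(|x|,c)$.

Jumps occur only when $X$ first reaches a grid point $m\in J$, including $m=|x|$. Before discounting, the jump equals $D_s(m,c)$ with $s=\zeta(m+\ep)$. The nonnegative $C^{1,1}$ function $D_s(\cdot,c)$ vanishes at $m+\ep$, or at $H$ if $m+\ep\notin J$. So each jump is $O(\ep^2)$, and their sum is $O(\ep)$.

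The drift is bounded uniformly in $\ep$. Fix $t<\tau$. Since $X$ was last at its maximum, the state has traversed $[Z_t,M_t-\zeta_t]$ at the constant level $c-\zeta_t$. So this segment misses the closed set $\cT$. For small $\ep$, Lemma \ref{zeta} with $m=M^\ep_t$ gives $\cR Q(\cdot,c-\zeta^\ep_t)=0$ near $X_t-\zeta_t^\ep$. The drift therefore converges to $-e^{-\al t}(\la Z_t^2+\al\zeta_t)$.

Take expectations, let $\ep\to0$ and integrate by parts in $\zeta$. This gives
\[
Q(|x|,c)=\EE\Big[\int_0^{\tau_n}e^{-\al t}\la Z_t^2dt+\int_{[0,\tau_n]}e^{-\al t}d\zeta_t+e^{-\al\tau_n}Q(Z_{\tau_n},c-\zeta_{\tau_n})\Big].
\]
On $\{\tau<\infty\}$ we have $Q=g$ at time $\tau$, and $g$ is the cost of the final shot followed by stopping. Letting $n\to\infty$, Fatou's lemma shows that the policy costs at most $Q(|x|,c)$.
\end{proof}

\appendix
\section{Derivation of \eqref{low}}\label{app}

For $d=1$ there is nothing to prove. Let $d\ge2$ and $a_0<a\le a^\dagger$. We first show that
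\begin{equation}\label{par}
3\theta^2>1\qquad\text{and}\qquad\al a^2>k .
\end{equation}
Put $y=\sqrt{2\theta/(1-\theta)}$ and $E=\theta y-1/(2y)$. Both $E$ and $E/\theta$ increase with $\theta$, while $\mu$ decreases. Since $d\le4k$, \eqref{f0} gives $\al f_0^2<2ky^2$. Then \eqref{adag} gives $0<a\sqrt{\al/(2k)}\le E$, and $a>a_0$ implies $\mu E^2>1$.

If $\theta\le1/2$ then $(E/\theta)^2\le1/2$ and $\mu\le\max_{t\ge0}t^2(2-\theta t)=32/(27\theta^2)$, so $\mu E^2<1$. The maximum defining $\mu$ is attained at $t=(2+\sqrt{4-3\theta})/(3\theta)$, which gives
\[
\mu(1/2)=2.20\ldots<9/4,\qquad \mu(1/\sqrt3)=1.38\ldots<2 .
\]
At $\theta=1/\sqrt3$ we have $E^2=0.42\ldots<4/9$. So $\mu E^2<1$ for $1/2\le\theta\le1/\sqrt3$ as well. Hence $3\theta^2>1$, and $\al a^2>2k/\mu>k$. This proves \eqref{par}.

Now suppose that a shell has $\al F^2\le k$. Then $F<a$, so $V'(F)=2\de F<1$ and
\[
V''(F)=2\de\big(\al(1-\theta)F^2-2k\big)<0 .
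\]
By \eqref{v}, $V'(G)\ge1$. So $V''$ has a first zero $r=tF$ in $(F,G)$, and $V'''(r)\ge0$. At this point the equation $\cR V=0$ and its derivative give
\[
kV'/r=\al V-\la r^2,\qquad (k/r^2+\al)\,V'/r\ge2\la .
\]
By concavity on $[F,r]$ we have $V(r)\le\de F^2(2t-1)$. Combining these relations with $\al F^2\le k$,
\[
2\theta\le(2t-1-\theta t^2)(t^{-2}+1)\le(1-\theta)+(1/\theta-1).
\]
Thus $3\theta^2\le1$, contradicting \eqref{par}.

\end{document}
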